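\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lt}{\mathbb{L}^2}
\newcommand{\Ho}{\mathbb{H}^1_0}
\newcommand{\Ht}{\mathbb{H}^2}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tX}{\widetilde X}
\newcommand{\nn}[1]{{|\!|\!|}#1{|\!|\!|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Strong Rates for the Space-Time Discretization of the Backward Stochastic Heat Equation, and of a Linear-Quadratic Control Problem}
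\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Prohl and Wang for the finite element and implicit Euler discretization of a linear-quadratic control problem for the stochastic heat equation with additive noise. Under their assumptions on the meshes and on the regularity of the data in space and time, the strong error is $O(h+\tau^{1/2})$, for every time horizon and with no relation between $h$ and $\tau$. Both rates follow from one stability estimate, and no time regularity of the solution is used. The method also gives their rates for the backward stochastic heat equation. For its second component we keep their bounds on two Malliavin derivatives of the data, but we do not differentiate the solution.
\end{abstract}

\noindent{\bf Keywords:} strong error estimate, backward stochastic heat equation, stochastic linear-quadratic problem, numerical dissipation

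\medskip
\noindent{\bf AMS 2020 subject classification:} 49N10, 65M60, 93E20

\section{Introduction}

Fix a bounded $C^2$ domain $D\subset\mathbb R^d$, numbers $T>0$ and $\alpha\ge0$, and a real Wiener process $W$ with augmented natural filtration $\mathbb F=\{\F_t\}$. Throughout, the data satisfy
\[
X_0\in\Ho,\qquad \sigma\in L^2_{\mathbb F}(0,T;\Ho),\qquad \tX\in C([0,T];\Ho\cap\Ht).
\]
Problem {\bf SLQ} is to minimize
\begin{equation}\label{cost}
\cJ(X,U)=\frac12\,\E\Big[\int_0^T\big(\|X-\tX\|^2+\|U\|^2\big)\rd t+\alpha\|X(T)-\tX(T)\|^2\Big]
\end{equation}
over $U\in L^2_{\mathbb F}(0,T;\Lt)$, where $\|\cdot\|$ is the norm of $\Lt=L^2(D)$ and
\begin{equation}\label{state}
\dd X=(\Delta X+U)\rd t+\sigma\rd W,\qquad X(0)=X_0,
\end{equation}
with zero Dirichlet boundary values. There is a unique optimal pair $(X^*,U^*)$. By the stochastic maximum principle \cite{Ben}, $U^*=Y$, where $(Y,Z)$ solves the backward stochastic heat equation ({\bf BSPDE})
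\begin{equation}\label{bspde}
\dd Y=(-\Delta Y+f)\rd t+Z\rd W,\qquad Y(T)=Y_T,
\end{equation}
with $f=X^*-\tX$ and $Y_T=-\alpha\big(X^*(T)-\tX(T)\big)$.

Dunst and Prohl \cite{DP} analyzed the finite element semi-discretization of this problem for small $T$. Prohl and Wang \cite{PW} then proved the rates $h$ in space and $\tau^{1/2}$ in time for arbitrary $T$. They first estimate time increments of the semi-discrete solution in several norms, using Malliavin calculus for $Z$. They then analyze the forward and the backward scheme separately, and join the results through the reduced cost functional and auxiliary problems. Later work has widened the theory. Li and Xie \cite{LX} obtain the order $1/2$ for backward equations with terminal value in $\Ho$ from nonsmooth-data estimates for the semigroup; for piecewise constant approximations of $Z$, their bound contains a best approximation error. Related control problems are treated in \cite{Li,ZL}. The monograph \cite{PW2} uses Malliavin calculus, Riccati equations and semigroup estimates, and reaches higher orders for a variant of the problem.

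The purpose of this note is a simpler proof of the results of \cite{PW}. We reverse the usual comparison: the discrete solution is interpolated by an It\^o process and inserted into the time-continuous optimality system. Its defect is controlled by the increments $v_{n+1}-v_n$ of the discrete solution. The sum $\sum_n\E\|\nabla(v_{n+1}-v_n)\|^2$ is the numerical dissipation of the implicit Euler method, so it is bounded by the ordinary discrete energy estimate. One stability estimate then turns the defect into an error bound, and the same estimate handles the spatial error. The proof needs no time regularity of the exact or semi-discrete solution, no semigroup estimates, no Riccati equation and no Gronwall lemma.

Theorems \ref{thm:Y}, \ref{thm:Z}, \ref{thm:space} and \ref{thm:time} contain, in this order, Theorems 3.4, 3.6, 4.1 and 4.3 of \cite{PW} (numbered as in the arXiv version). They concern the same schemes and norms, and their hypotheses are implied by those in \cite{PW}. For the temporal rate of {\bf SLQ}, in particular, we assume $X_0\in\Ho\cap\Ht$ and condition \eqref{ass:time} on the sampling of $\sigma$ and $\tX$. No result proved in \cite{PW} is used. We do not discuss the gradient descent method studied there, which is independent of the error analysis.

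The ingredients have precedents. Bounding the error of the implicit Euler method by its dissipation is an idea of Nochetto, Savar\'e and Verdi \cite{NSV} for deterministic evolutions. The stability estimate is the monotonicity argument of Hu and Peng \cite{HP} and Peng and Wu \cite{PeWu}. The interpolation of the backward scheme is standard \cite{BT,JZ} and also appears in \cite{PW}. Residual bounds for finite-dimensional backward and forward-backward equations are proved in \cite{BS,RSZ,XZ1,XZ2}, where the orthogonal increments used in Section \ref{sec:Z} also play a role. Our contribution is to combine these ideas so that the estimates are uniform in $h$ and require no regularity theory in time.

Section \ref{sec:pre} contains three elementary lemmas. Section \ref{sec:bspde} applies them to {\bf BSPDE}, and Section \ref{sec:slq} to {\bf SLQ}. The last two sections are independent of each other.

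\section{Preliminaries}\label{sec:pre}

\subsection{Notation --- finite elements and norms}

We write $\Ho=H^1_0(D)$ and $\Ht=H^2(D)$, and $(\cdot,\cdot)$ for the scalar product of $\Lt$. The space $L^2_{\mathbb F}(0,T;\mathbb K)$ consists of the square integrable, progressively measurable $\mathbb K$-valued processes. Let $\V_h^1\subset\Ho$ and $\V_h^0\subset\Lt$ be the piecewise affine and the piecewise constant finite element spaces of mesh size $h$. Their $\Lt$-projections are $\Pi=\Pi_h^1$ and $\Pi^0=\Pi_h^0$. As in \cite{PW}, the meshes are assumed to satisfy the standard estimates (see \cite{BrSc})
\begin{equation}\label{fem}
\begin{aligned}
&\|v-\Pi v\|+\|v-\Pi^0v\|\le Ch\|\nabla v\|,\quad \|\nabla\Pi v\|\le C\|\nabla v\| &&(v\in\Ho),\\
&\|\nabla(v-\Pi v)\|\le Ch\|v\|_{\Ht} &&(v\in\Ho\cap\Ht),\\
&\|\nabla\phi\|\le Ch^{-1}\|\phi\| &&(\phi\in\V_h^1).
\end{aligned}
\end{equation}
Define $A=-\Delta_h$ on $\V^1_h$ by $(A\phi,\psi)=(\nabla\phi,\nabla\psi)$. For $v\in\Ho\cap\Ht$, put $G_hv=A\Pi v+\Pi\Delta v$. Since $(G_hv,\phi)=(\nabla(\Pi v-v),\nabla\phi)$ for $\phi\in\V_h^1$, \eqref{fem} gives
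\begin{equation}\label{Gh}
\|A^{-1/2}G_hv\|\le Ch\|v\|_{\Ht},\qquad \|A\Pi v\|\le C\|v\|_{\Ht}.
\end{equation}

Let $\tau=T/N\le1$, $t_n=n\tau$, $J_n=[t_n,t_{n+1})$, $\Delta_{n+1}W=W(t_{n+1})-W(t_n)$ and $\E_t=\E[\,\cdot\,|\F_t]$. Sums without limits run over $0\le n<N$. For a sequence $(v_n)$, or a process $v$, we denote by $v_\tau$ the step process equal to $v_n$, or $v(t_n)$, on $J_n$. Whenever a datum is sampled, its value at $t_n$ is assumed to be square integrable and $\F_{t_n}$-measurable.

For random variables put $\ip vw=\E(v,w)$. For $\V_h^1$-valued random variables and processes, put
\[
|v|_j^2=\E\|A^{j/2}v\|^2,\qquad |v|_{j,\tau}^2=|v|_j^2+\tau|v|_{j+1}^2,\qquad \nn v_j^2=\int_0^T|v(t)|_j^2\rd t,
\]
and define $\nn v_{j,\tau}$ likewise. The formulas $|v|_0^2=\E\|v\|^2$ and $|v|_1^2=\E\|\nabla v\|^2$ extend the notation to $\Lt$- and $\Ho$-valued variables. By Poincar\'e's inequality, $|v|_{j-1}\le C|v|_j$. Hence, for $\V_h^1$-valued $v$,
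\begin{equation}\label{norms}
\nn{Av}_{-1,\tau}=\nn v_{1,\tau},\qquad \nn v_{-1,\tau}\le C\nn v_0,\qquad \nn v_0\le C\nn v_{1,\tau}.
\end{equation}
Constants $C$ may depend on $D$, $T$, $\alpha$, the constants in \eqref{fem}, and the assumed bounds on the data. They never depend on $h$ or $\tau$.

\subsection{The forward and the backward equation --- energy estimates}

All errors will be measured by
\[
\begin{aligned}
\cE^+_\tau(e)&=\sup_{t}|e(t)|_0^2+\nn e_1^2+\tau\sum_n|e(t_{n+1})|_1^2,\\
\cE^-_\tau(p,z)&=\sup_{t}|p(t)|_0^2+\nn p_1^2+\nn z_0^2+\tau\sum_n|p(t_n)|_1^2 .
\end{aligned}
\]
Here and in $\nn\cdot_{j,\tau}$, the choice $\tau=0$ means that the terms with prefactor $\tau$ are omitted.

\begin{lemma}\label{lem:energy}
Let $g,b,k,z\in L^2_{\mathbb F}(0,T;\V_h^1)$, and let $e,p$ be $\V_h^1$-valued It\^o processes with
\[
\dd e=(-Ae+g)\rd t+b\rd W,\quad e(0)=0,\qquad\qquad \dd p=(Ap+k)\rd t+z\rd W .
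\]
Then, both for $\tau=T/N$ and for $\tau=0$,
\[
\cE^+_\tau(e)\le C\big(\nn g_{-1,\tau}^2+\nn b_{0,\tau}^2\big),\qquad
\cE^-_\tau(p,z)\le C\big(|p(T)|_0^2+\nn k_{-1,\tau}^2\big).
\]
\end{lemma}

\begin{proof}
It\^o's formula and $2|\ip{A^jv}{w}|\le|v|_{j+1}^2+|w|_{j-1}^2$ give, for $j=0,1$,
\begin{equation}\label{ito}
\frac{\dd}{\dd t}|e|_j^2+|e|_{j+1}^2\le|g|_{j-1}^2+|b|_j^2,\qquad
-\frac{\dd}{\dd t}|p|_j^2+|p|_{j+1}^2+|z|_j^2\le|k|_{j-1}^2 .
\end{equation}
Integrating with $j=0$ proves the case $\tau=0$. With $j=1$ we get, for $t\in J_n$,
\[
|e(t_{n+1})|_1^2\le|e(t)|_1^2+\int_{J_n}\big(|g|_0^2+|b|_1^2\big)\rd s,\qquad
|p(t_n)|_1^2\le|p(t)|_1^2+\int_{J_n}|k|_0^2\rd s .
\]
Integration over $t\in J_n$ and summation over $n$ bound the two nodal sums.
\end{proof}

For the spatial error only, we need the standard regularity of \eqref{state} and \eqref{bspde}. If $U,f\in L^2_{\mathbb F}(0,T;\Lt)$ and $Y_T\in L^2_{\F_T}(\Omega;\Ho)$, then
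\begin{equation}\label{reg}
\sup_t\big(|X(t)|_1^2+|Y(t)|_1^2\big)+\E\int_0^T\big(\|X\|_{\Ht}^2+\|Y\|_{\Ht}^2+\|\nabla Z\|^2\big)\rd t<\infty;
\end{equation}
see \cite{DT} for the backward equation. This is just \eqref{ito} with $j=1$, applied on finite spans of eigenfunctions of $\Delta$, together with $\|v\|_{\Ht}\le C\|\Delta v\|$. Applied first to $X^*$ and then to $(Y,Z)$, it covers the optimality system of {\bf SLQ}.

\subsection{The implicit Euler method --- interpolation and dissipation}

Let $(v_n)_{n=0}^N$ be \emph{adapted}, that is, $v_n\in L^2_{\F_{t_n}}(\Omega;\V_h^1)$. Put
\[
\hat v_n=\E_{t_n}v_{n+1},\qquad \cD(v)=\sum_n|v_{n+1}-v_n|_{1,\tau}^2 .
\]
By martingale representation, there is $\zeta\in L^2_{\mathbb F}(0,T;\V_h^1)$ with $v_{n+1}-\hat v_n=\int_{J_n}\zeta\rd W$ for all $n$. Define the It\^o process $\bar v$ by
\begin{equation}\label{interp}
\bar v(0)=v_0,\qquad \dd\bar v=\frac{\hat v_n-v_n}{\tau}\rd t+\zeta\rd W\quad\text{on }J_n .
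\end{equation}

\begin{lemma}\label{lem:interp}
We have $\bar v(t_n)=v_n$ for all $n$, and
\[
\nn{\bar v-v_\tau}_{1,\tau}^2\le\tau\cD(v),\qquad \nn{\bar v-\hat v_\tau}_{1,\tau}^2\le\tau\cD(v).
\]
\end{lemma}

\begin{proof}
The nodal values are immediate. For $t\in J_n$, set $a=\hat v_n-v_n$, $m(t)=\int_{t_n}^t\zeta\rd W$ and $\lambda=(t-t_n)/\tau$. Then
\[
\bar v(t)-v_n=\lambda a+m(t),\qquad \bar v(t)-\hat v_n=(\lambda-1)a+m(t),\qquad v_{n+1}-v_n=a+m(t_{n+1}).
\]
In the Hilbert norm $|\cdot|_{1,\tau}$, the $\F_{t_n}$-measurable variable $a$ is orthogonal to $m(t)$, and the norm of $m(t)$ is nondecreasing in $t$. So the first two differences have norm at most $|v_{n+1}-v_n|_{1,\tau}$. Now integrate in $t$.
\end{proof}

\begin{lemma}\label{lem:diss}
Let $(x_n),(y_n),(g_n),(b_n),(k_n)$ be adapted.
\begin{enumerate}
\item[\rm(i)] If $(1+\tau A)x_{n+1}=x_n+\tau g_n+b_n\Delta_{n+1}W$ for $0\le n<N$, then
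\[
\max_n|x_n|_{1,\tau}^2+\cD(x)\le C\big(|x_0|_{1,\tau}^2+\nn{g_\tau}_0^2+\nn{b_\tau}_1^2\big).
\]
\item[\rm(ii)] If $(1+\tau A)y_n=\hat y_n-\tau k_n$ for $0\le n<N$, then $\cD(y)\le C\big(|y_N|_{1,\tau}^2+\nn{k_\tau}_0^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test (i) with $2Ax_{n+1}$, using $\ip{b_n\Delta_{n+1}W}{Ax_n}=0$. Test (ii) with $2Ay_n$, using $\ip{\hat y_n}{Ay_n}=\ip{y_{n+1}}{Ay_n}$. The binomial formula and Young's inequality yield
\[
\begin{aligned}
|x_{n+1}|_1^2-|x_n|_1^2+\tfrac12|x_{n+1}-x_n|_1^2+\tau|x_{n+1}|_2^2&\le\tau|g_n|_0^2+2\tau|b_n|_1^2,\\
|y_n|_1^2-|y_{n+1}|_1^2+|y_{n+1}-y_n|_1^2+\tau|y_n|_2^2&\le\tau|k_n|_0^2 .
\end{aligned}
\]
Sum over $n$, and use $|v_{n+1}-v_n|_2^2\le2|v_{n+1}|_2^2+2|v_n|_2^2$.
\end{proof}

\section{Strong rates for the space-time discretization of BSPDE}\label{sec:bspde}

Let $f\in L^2_{\mathbb F}(0,T;\Lt)$, and let $\xi=Y_{T,h}\in L^2_{\F_T}(\Omega;\V_h^1)$ approximate $Y_T$. The semi-discretization of \eqref{bspde} is the linear BSDE
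\begin{equation}\label{bsdeh}
\dd Y_h=(AY_h+\Pi f)\rd t+Z_h\rd W,\qquad Y_h(T)=\xi .
\end{equation}
The fully discrete scheme is $Y_h^N=\xi$ and, for $0\le n<N$,
\begin{equation}\label{bsdeht}
(1+\tau A)Y_h^n=\E_{t_n}Y_h^{n+1}-\tau\Pi f(t_n),\qquad Z_h^n=\tau^{-1}\E_{t_n}\big[Y_h^{n+1}\Delta_{n+1}W\big].
\end{equation}
In this section we assume that, for some $M$ independent of $h$ and $\tau$,
\begin{equation}\label{ass:Y}
|\xi|_{1,\tau}^2+\nn f_0^2\le M,\qquad \nn{f-f_\tau}_0^2\le M\tau .
\end{equation}
The bound on $\xi$ holds in particular if $\E\|\Delta_hY_{T,h}\|^2$ is bounded, as is assumed in \cite{PW}.

\subsection{The first component}

\begin{theorem}\label{thm:Y}
Under \eqref{ass:Y},
\[
\max_{0\le n\le N}|Y_h(t_n)-Y_h^n|_0^2+\tau\sum_n|Y_h(t_n)-Y_h^n|_1^2+\sum_n\int_{J_n}|Y_h(t)-Y_h^n|_1^2\rd t\le C\tau .
\]
\end{theorem}

\begin{proof}
Put $y_n=Y_h^n$. Lemma \ref{lem:diss}\,(ii) gives $\cD(y)\le C$. By \eqref{bsdeht}, the interpolant \eqref{interp} satisfies $\dd\bar y=(Ay_\tau+\Pi f_\tau)\rd t+\bar z\rd W$, where $\bar z$ denotes its integrand $\zeta$. Thus $p=Y_h-\bar y$ and $z=Z_h-\bar z$ solve the backward equation of Lemma \ref{lem:energy} with
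\[
p(T)=0,\qquad k=A(\bar y-y_\tau)+\Pi(f-f_\tau).
\]
By \eqref{norms}, \eqref{ass:Y} and Lemma \ref{lem:interp}, $\nn k_{-1,\tau}^2\le C\tau$. Therefore
\begin{equation}\label{errYZ}
\cE_\tau^-(Y_h-\bar y,Z_h-\bar z)\le C\tau .
\end{equation}
The assertion follows, since $\bar y(t_n)=Y_h^n$ and $\nn{\bar y-y_\tau}_1^2\le C\tau$.
\end{proof}

\begin{remark}
If $Y_T\in L^2_{\F_T}(\Omega;\Ho)$ and $\xi=\Pi Y_T$, then Lemma \ref{lem:energy} with $\tau=0$ applies to $p=\Pi Y-Y_h$, with $k=-G_hY$. By \eqref{fem}, \eqref{Gh} and \eqref{reg}, this recovers the estimate $\cE^-_0(Y-Y_h,Z-Z_h)\le Ch^2$ of \cite{DP}. Under \eqref{ass:Y} we thus obtain
\[
\max_n|Y(t_n)-Y_h^n|_0^2+\sum_n\int_{J_n}|Y(t)-Y_h^n|_1^2\rd t\le C(\tau+h^2).
\]
\end{remark}

\subsection{The second component}\label{sec:Z}

Let $D_t$ denote the Malliavin derivative. The only fact we need about it is the Clark--Ocone formula \cite[Proposition 1.3.14]{Nu}, applied componentwise:
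\[
F=\E F+\int_0^T\E_tD_tF\rd W(t)\qquad\text{for }F\in\mathbb D^{1,2}(\Lt).
\]
We call $F$ twice differentiable if $F\in\mathbb D^{1,2}(\Lt)$ and $D_sF\in\mathbb D^{1,2}(\Lt)$ for almost every $s$.

\begin{theorem}\label{thm:Z}
Assume \eqref{ass:Y}. Let $\xi$, and $f(\eta)$ for almost every $\eta$, be twice differentiable. Suppose that for almost all $\theta$ and $s\le t$,
\begin{equation}\label{ass:Z}
\begin{aligned}
|D_t\xi-D_s\xi|_0^2+\int_t^T|D_tf(\eta)-D_sf(\eta)|_0^2\rd\eta&\le M(t-s),\\
|D_\theta D_s\xi|_0^2+\int_{\theta\vee s}^T|D_\theta D_sf(\eta)|_0^2\rd\eta&\le M .
\end{aligned}
\end{equation}
Then $\displaystyle\sum_n\int_{J_n}|Z_h(t)-Z_h^n|_0^2\rd t\le C\tau$.
\end{theorem}

The conditions \eqref{ass:Z} are among those of \cite[Lemma 3.2]{PW}, which \cite[Theorem 3.6]{PW} assumes.

\begin{proof}
{\bf Step 1.} On $L^2(\Omega;\Lt)$ define
\[
Q_nF=\E_{t_{n+1}}F-\E_{t_n}F-\tau^{-1}\E_{t_n}[F\Delta_{n+1}W]\,\Delta_{n+1}W .
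\]
This is the orthogonal projection onto those $\F_{t_{n+1}}$-measurable variables that are orthogonal to all $a+a'\Delta_{n+1}W$ with $a,a'\in L^2_{\F_{t_n}}(\Omega;\Lt)$. The $Q_n$ have mutually orthogonal ranges and commute with deterministic bounded operators. Moreover, $Q_n\E_{t_i}=Q_n$ for $i>n$.

In the notation of the previous proof, $Q_ny_{n+1}=\int_{J_n}(\bar z-Z_h^n)\rd W$. By \eqref{errYZ} and It\^o's isometry, it suffices to show that $\sum_n|Q_ny_{n+1}|_0^2\le C\tau$. Applying $Q_n$ to the scheme gives
\[
(1+\tau A)Q_ny_i=Q_ny_{i+1}-\tau\Pi Q_nf(t_i)\qquad(n<i<N).
\]
Since $(1+\tau A)^{-1}$ is a contraction, $|Q_ny_{n+1}|_0\le|Q_n\xi|_0+\int_{t_{n+1}}^T|Q_nf_\tau(\eta)|_0\rd\eta$. We square, sum over $n$, and apply Bessel's inequality to $f_\tau(\eta)-f(\eta)$:
\begin{equation}\label{Qsum}
\sum_n|Q_ny_{n+1}|_0^2\le C\sum_n\Big(|Q_n\xi|_0^2+\int_{t_{n+1}}^T|Q_nf(\eta)|_0^2\rd\eta\Big)+C\nn{f-f_\tau}_0^2 .
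\end{equation}

{\bf Step 2.} Let $F$ be twice differentiable. For almost every $s\in J_n$, the projection property and the Clark--Ocone formula give
\[
|Q_nF|_0^2\le\big|\E_{t_{n+1}}F-\E_{t_n}F-(\E_{t_n}D_sF)\Delta_{n+1}W\big|_0^2=\int_{J_n}|\E_tD_tF-\E_{t_n}D_sF|_0^2\rd t .
\]
By the same formula for $D_sF$,
\[
\E_tD_tF-\E_{t_n}D_sF=\E_t(D_tF-D_sF)+\int_{t_n}^t\E_\theta D_\theta D_sF\rd W(\theta).
\]
Averaging over $s\in J_n$, we get
\[
|Q_nF|_0^2\le\frac2\tau\iint_{J_n\times J_n}|D_tF-D_sF|_0^2\rd s\rd t+2\iint_{J_n\times J_n}|D_\theta D_sF|_0^2\rd s\rd\theta .
\]
Take $F=\xi$ and $F=f(\eta)$. By \eqref{ass:Z}, each bracket in \eqref{Qsum} is at most $4M\tau^2$. Together with \eqref{ass:Y}, this bounds \eqref{Qsum} by $C\tau$.
\end{proof}

\section{Strong rates for the space-time discretization of SLQ}\label{sec:slq}

\subsection{Problem SLQ$_h$: stability and the spatial error}

Problem {\bf SLQ}$_h$ is to minimize $\cJ(X_h,U_h)$ over $U_h\in L^2_{\mathbb F}(0,T;\V_h^0)$, where
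\[
\dd X_h=(-AX_h+\Pi U_h)\rd t+\Pi\sigma\rd W,\qquad X_h(0)=\Pi X_0 .
\]
This is a finite-dimensional linear-quadratic problem, and we use its classical optimality condition \cite{YZ}. Put $B=\Pi\Pi^0$. The unique optimal control is $U_h^*=\Pi^0Y_h$, where $(X_h^*,Y_h,Z_h)$ solves
\begin{equation}\label{system}
\left\{
\begin{aligned}
&\dd\mathsf x=(-A\mathsf x+B\mathsf y+r)\rd t+(\Pi\sigma+b)\rd W,&&\mathsf x(0)=\Pi X_0,\\
&\dd\mathsf y=(A\mathsf y+\mathsf x-\Pi\tX+q)\rd t+\mathsf z\rd W,&&\mathsf y(T)=-\alpha\big(\mathsf x(T)-\Pi\tX(T)\big),
\end{aligned}
\right.
\end{equation}
with $r=q=b=0$. Both error estimates come from the stability of this system with respect to the defects $r,q,b$.

\begin{proposition}\label{prop:stab}
Let $(\mathsf x,\mathsf y,\mathsf z)$ be a square integrable, adapted, $\V_h^1$-valued solution of \eqref{system} with defects $r,q,b\in L^2_{\mathbb F}(0,T;\V_h^1)$. Then, both for $\tau=T/N$ and for $\tau=0$,
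\[
\cE^+_\tau(\mathsf x-X_h^*)+\cE^-_\tau(\mathsf y-Y_h,\mathsf z-Z_h)\le C\big(\nn r_{-1,\tau}^2+\nn q_{-1,\tau}^2+\nn b_{0,\tau}^2\big).
\]
\end{proposition}

\begin{proof}
Write $\cE$ for the left-hand side, which is finite, and $\rho^2$ for the bracket on the right. The differences $(e,p,z)=(\mathsf x-X_h^*,\mathsf y-Y_h,\mathsf z-Z_h)$ satisfy
\[
\dd e=(-Ae+Bp+r)\rd t+b\rd W,\qquad \dd p=(Ap+e+q)\rd t+z\rd W,
\]
with $e(0)=0$ and $p(T)=-\alpha e(T)$. In It\^o's formula for $\ip ep$, the terms with $A$ cancel and $\ip{Bp}p=|\Pi^0p|_0^2$. Hence
\[
\alpha|e(T)|_0^2+\nn e_0^2+\nn{\Pi^0p}_0^2=-\int_0^T\big(\ip rp+\ip qe+\ip bz\big)\rd t\le\rho\,\cE^{1/2}.
\]
Now Lemma \ref{lem:energy} and \eqref{norms} give
\[
\cE\le C\big(\alpha^2|e(T)|_0^2+\nn e_0^2+\nn{\Pi^0p}_0^2+\rho^2\big)\le C\big(\rho\,\cE^{1/2}+\rho^2\big),
\]
and so $\cE\le C\rho^2$.
\end{proof}

\begin{theorem}\label{thm:space}
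The solutions of {\bf SLQ} and {\bf SLQ}$_h$ satisfy
\begin{enumerate}
\item[\rm(i)] $\nn{U^*-U_h^*}_0^2\le Ch^2$;
\item[\rm(ii)] $\sup_t|X^*(t)-X_h^*(t)|_0^2+\nn{X^*-X_h^*}_1^2\le Ch^2$;
\item[\rm(iii)] $\sup_t|Y(t)-Y_h(t)|_0^2+\nn{Y-Y_h}_1^2+\nn{Z-Z_h}_0^2\le Ch^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply $\Pi$ to \eqref{state} and \eqref{bspde}, with $U^*=Y$. The triple $(\Pi X^*,\Pi Y,\Pi Z)$ solves \eqref{system} with
\[
r=G_hX^*+\Pi(Y-\Pi^0\Pi Y),\qquad q=-G_hY,\qquad b=0 .
\]
We have $\|Y-\Pi^0\Pi Y\|\le\|Y-\Pi^0Y\|+\|Y-\Pi Y\|\le Ch\|\nabla Y\|$. So \eqref{Gh} and \eqref{reg} give $\nn r_{-1}+\nn q_{-1}\le Ch$. Proposition \ref{prop:stab} with $\tau=0$ proves (ii) and (iii) with $(\Pi X^*,\Pi Y,\Pi Z)$ in place of $(X^*,Y,Z)$. By \eqref{fem} and \eqref{reg}, the projection errors obey the same bounds. Finally, (i) follows from
\[
U^*-U_h^*=(Y-\Pi^0\Pi Y)+\Pi^0(\Pi Y-Y_h).\qedhere
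\]
\end{proof}

\subsection{Problem SLQ$_{h\tau}$: the temporal error}

Problem {\bf SLQ}$_{h\tau}$ is to minimize
\[
\cJ_\tau(x,u)=\frac\tau2\sum_n\big(|x_{n+1}-\tX(t_{n+1})|_0^2+|u_n|_0^2\big)+\frac\alpha2|x_N-\tX(T)|_0^2
\]
over $u_n\in L^2_{\F_{t_n}}(\Omega;\V_h^0)$, $0\le n<N$, where
\begin{equation}\label{xn}
(1+\tau A)x_{n+1}=x_n+\tau\Pi u_n+\Pi\sigma(t_n)\Delta_{n+1}W,\qquad x_0=\Pi X_0 .
\end{equation}
The discrete adjoint state is defined by
\begin{equation}\label{yn}
(1+\tau A)y_n=\hat y_n-\tau\big(\hat x_n-\Pi\tX(t_{n+1})\big),\qquad y_N=-\alpha\big(x_N-\Pi\tX(T)\big).
\end{equation}
In the notation of \cite{PW}, the optimal $x_n,y_n,u_n$ are $X^*_{h\tau}(t_n),Y_{h\tau}(t_n),U^*_{h\tau}(t_n)$. For completeness, we prove the discrete maximum principle.

\begin{lemma}\label{lem:mp}
Problem {\bf SLQ}$_{h\tau}$ has a unique minimizer, characterized by $u_n=\Pi^0y_n$ for $0\le n<N$.
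\end{lemma}

\begin{proof}
As a function of $u$, the cost is continuous, quadratic and strongly convex. So it has exactly one critical point, which is its minimizer. A variation $v$ of the control changes the state by $w$, where $w_0=0$ and $(1+\tau A)w_{n+1}=w_n+\tau\Pi v_n$. Since $w_{n+1}$ is $\F_{t_n}$-measurable, testing \eqref{yn} with it gives
\[
\tau\ip{x_{n+1}-\tX(t_{n+1})}{w_{n+1}}=\ip{y_{n+1}}{w_{n+1}}-\ip{y_n}{w_n}-\tau\ip{y_n}{v_n}.
\]
Summing over $n$ and using the value of $y_N$, we find that the derivative of the cost in direction $v$ is $\tau\sum_n\ip{u_n-y_n}{v_n}$.
\end{proof}

Let $\tX^\tau$ be the step function equal to $\tX(t_{n+1})$ on $J_n$.

\begin{theorem}\label{thm:time}
Let $X_0\in\Ho\cap\Ht$, and suppose that, for some $M$ independent of $\tau$,
\begin{equation}\label{ass:time}
\nn{\sigma_\tau}_1^2\le M,\qquad \nn{\sigma-\sigma_\tau}_0^2+\nn{\tX-\tX^\tau}_0^2\le M\tau .
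\end{equation}
Then the solutions of {\bf SLQ}$_h$ and {\bf SLQ}$_{h\tau}$ satisfy
\begin{enumerate}
\item[\rm(i)] $\sum_{n=0}^{N-1}\int_{J_n}|U_h^*(t)-u_n|_0^2\rd t\le C\tau$;
\item[\rm(ii)] $\max_{0\le n\le N}|X_h^*(t_n)-x_n|_0^2+\tau\sum_{n=1}^N|X_h^*(t_n)-x_n|_1^2\le C\tau$;
\item[\rm(iii)] $\max_{0\le n\le N}|Y_h(t_n)-y_n|_0^2+\tau\sum_{n=0}^{N-1}|Y_h(t_n)-y_n|_1^2\le C\tau$.
\end{enumerate}
\end{theorem}

Theorem 4.3 of \cite{PW} assumes $\nn{\sigma-\sigma_\tau}_1^2+\nn{\tX-\tX_\tau}_0^2+\nn{\tX-\tX^\tau}_0^2\le C\tau$, which implies \eqref{ass:time}.

\begin{proof}
{\bf Step 1: the dissipation is bounded.} By \eqref{Gh}, $|x_0|_{1,\tau}+|\Pi\tX(T)|_{1,\tau}\le C$. By \eqref{fem} and \eqref{ass:time}, $\nn{\Pi\sigma_\tau}_1\le C$. Lemma \ref{lem:diss}\,(i) then shows that the control $0$ has cost at most $C$, so the optimal control satisfies $\nn{u_\tau}_0\le C$. We apply Lemma \ref{lem:diss}\,(i) to \eqref{xn}, which also bounds the data of \eqref{yn}, and then Lemma \ref{lem:diss}\,(ii) to \eqref{yn}. The result is $\cD(x)+\cD(y)\le C$. By Lemma \ref{lem:interp},
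\begin{equation}\label{close}
\nn{\bar x-\hat x_\tau}_{1,\tau}^2+\nn{\bar y-y_\tau}_{1,\tau}^2\le C\tau .
\end{equation}

{\bf Step 2: the defects are small.} Put $R=(1+\tau A)^{-1}$. Applying $\E_{t_n}$ to \eqref{xn} and using Lemma \ref{lem:mp}, we obtain
\[
\hat x_n-x_n=\tau(-A\hat x_n+By_n),\qquad x_{n+1}-\hat x_n=R\Pi\sigma(t_n)\Delta_{n+1}W .
\]
Together with \eqref{yn}, this shows that the interpolants \eqref{interp} satisfy
\[
\dd\bar x=(-A\hat x_\tau+By_\tau)\rd t+R\Pi\sigma_\tau\rd W,\qquad
\dd\bar y=(Ay_\tau+\hat x_\tau-\Pi\tX^\tau)\rd t+\bar z\rd W,
\]
where $\bar z$ is the integrand $\zeta$ of $\bar y$. Thus $(\bar x,\bar y,\bar z)$ solves \eqref{system}, including the initial and terminal conditions, with
\[
\begin{aligned}
r&=A(\bar x-\hat x_\tau)-B(\bar y-y_\tau),\\
q&=-A(\bar y-y_\tau)-(\bar x-\hat x_\tau)+\Pi(\tX-\tX^\tau),\\
b&=(R-1)\Pi\sigma_\tau+\Pi(\sigma_\tau-\sigma).
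\end{aligned}
\]
Since $B$ is a contraction in $\Lt$, \eqref{norms}, \eqref{ass:time} and \eqref{close} give $\nn r_{-1,\tau}^2+\nn q_{-1,\tau}^2\le C\tau$. The inequality $\big(\frac{\tau\lambda}{1+\tau\lambda}\big)^2\le\tau\lambda$, applied to the eigenvalues $\lambda$ of $A$, gives $|(R-1)v|_0^2\le\tau|v|_1^2$. Hence $\nn b_0^2\le C\tau$. Also $\nn b_1\le\nn{\Pi\sigma_\tau}_1+\nn{\Pi\sigma}_1\le C$, and so $\nn b_{0,\tau}^2\le C\tau$.

{\bf Step 3: conclusion.} By Proposition \ref{prop:stab},
\[
\cE^+_\tau(\bar x-X_h^*)+\cE^-_\tau(\bar y-Y_h,\bar z-Z_h)\le C\tau .
\]
As $\bar x(t_n)=x_n$ and $\bar y(t_n)=y_n$, this contains (ii) and (iii). Assertion (i) follows from it and \eqref{close}, because $U_h^*-u_\tau=\Pi^0(Y_h-\bar y)+\Pi^0(\bar y-y_\tau)$.
\end{proof}

Under the hypotheses of Theorem \ref{thm:time}, the two theorems of this section combine to
\[
\nn{U^*-u_\tau}_0^2+\max_{0\le n\le N}\big(|X^*(t_n)-x_n|_0^2+|Y(t_n)-y_n|_0^2\big)\le C(h^2+\tau).
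\]

\end{document}
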